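# Fast convergence of the Fermat–Torricelli step for split feasibility and demicontractive fixed-point problems with smooth tangent constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent algorithms for the split feasibility problem with multiple output sets replace the least squares function by a sum of distances. We show that this change can turn sublinear convergence into linear convergence.

We first consider two constraints that satisfy an inner ball condition, one of which may be the fixed-point set of a demicontractive mapping. With uniformly deep unit cuts and a relaxation parameter $\rho<1$, the Fermat–Torricelli step reaches residual $\varepsilon$ in $O(1/\varepsilon)$ iterations. It converges linearly if one set is strongly convex, even when the sets are tangent.

We then study $m$ smooth constraints near a simple contact point. If the weighted normals add up to zero and $\rho<2/m$, the error is at most $e^{-c\sqrt n}$. This order can occur, and the bound $2/m$ cannot be increased. Unbalanced weights, or a positive safeguard in the step size, give the exact order $n^{-1/2}$ on a cone of starting points. For two tangent discs, the least squares step has orbits of order $n^{-1/2}$ for every $\rho\in(0,2)$.

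**Keywords:** Split feasibility problem with multiple output sets; Fermat–Torricelli problem; Self-adaptive step size; Demicontractive mapping; Strongly convex set; Convergence rate

## 1 Introduction

Let $H$ be a real Hilbert space. A mapping $S:H\to H$ whose fixed-point set $\operatorname{Fix}(S)$ is nonempty is called $k$-demicontractive, where $0\le k<1$, when
$$\|Sx-z\|^2\le\|x-z\|^2+k\|x-Sx\|^2\qquad(x\in H,\ z\in \operatorname{Fix}(S)).$$
Metric projections and quasi-nonexpansive mappings are examples.

The split feasibility problem of Censor and Elfving [7] asks for a point of a closed convex set $C$ whose image under a linear operator lies in a second closed convex set. Reich, Truong and Mai [16] allowed multiple output sets. If we regard $C$ as an output set for the identity operator, their problem is to find
$$x\in\Omega:=\bigcap_{i=1}^mK_i,\qquad K_i=T_i^{-1}(Q_i),\tag{1}$$
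where $T_i:H\to H_i$ is a bounded linear operator into a Hilbert space and $Q_i\subset H_i$ is closed and convex.

The usual self-adaptive methods, such as those of Pierra [14] and López et al. [12], apply Polyak's step size [15] to a sum of squared distances. Reich and Tuyen [17, 18] used the generalized Fermat–Torricelli function $\sum_i\beta_i\,d(T_ix,Q_i)$ instead.

In 2024, Gebregiorgis, Kumam and Sitthithakerngkiet [10] combined this idea with Berinde's scheme for demicontractive mappings [5] and with ball relaxations $Q_i^x\supset Q_i$ of strongly convex level sets (see [20]). The core of their algorithm is the step
$$x\mapsto x-\rho\,\frac{\sum_i\beta_i\,d(T_ix,Q_i^x)}{\max\{\tau,\|\sum_i\beta_iT_i^*d_i\|\}^2}\sum_i\beta_iT_i^*d_i .\tag{2}$$
Here the sums run over the violated constraints, $d_i$ is the unit vector along $T_ix-P_{Q_i^x}T_ix$, $\rho\in(0,2)$, and $\tau>0$ is a safeguard. They count the avoidance of least squares among their contributions, but give no convergence rate. This raises a question: *does dropping the squares ever make the iteration substantially faster?*

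The test case is that of tangent constraints. Linear rates for projection methods normally rest on regularity of the intersection [2], and alternating projections between two tangent discs converge like $n^{-1/2}$ [6]. Polyak's linear rates do not apply either, since at a tangency the sum of distances is neither sharp nor smooth.

The closest positive results concern other algorithms. The circumcentered-reflection method converges linearly for certain epigraphs touching a hyperplane, when started in that hyperplane [1]. Its centralized version [3] uses extra projections to reach a point between two sets before extrapolating, and it converges linearly on a planar example of the same kind [4]. Accelerated rates for smooth strongly convex constraints, with better dependence on the curvatures than ours, are available with more information: gauges about known interior points [11], or a subproblem built from all constraint functions [13, Sect. 2.3]. Davis and Jiang [9] designed a nearly linearly convergent method for a class of nonsmooth functions with quadratic growth. Deliberately alternating short steps with long Polyak steps is the idea of [8].

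We show that the Fermat–Torricelli step produces such an alternation by itself, using only one separating half-space for each violated constraint. We study the step on its own, without inertial or viscosity terms. Our contributions are the following.

- For two smooth constraints, uniformly deep unit cuts, $\tau=0$ and $\rho<1$, we prove a global $O(1/\varepsilon)$ bound for the residual, and linear convergence if one set is strongly convex (Theorem 5). The constants depend neither on the dimension nor on the angle between the sets. We know of no earlier bounds of this kind that need neither exact projections nor interior points nor information about satisfied constraints.
- For $m$ constraints of class $C^3$ near a simple contact point, balanced weights with $\tau=0$ and $\rho<2/m$ give the rate $e^{-c\sqrt n}$. We give one condition under which this order is exact and another under which convergence is linear (Theorem 7).
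- In the same local setting, unbalanced weights or any $\tau>0$ give the order $n^{-1/2}$ on a cone of starting points (Theorem 10).
- The bound $2/m$ is sharp, and the linear rate is lost if distances are replaced by any power greater than one (Examples 1 and 2).

Section 2 contains definitions and geometric lemmas, Sect. 3 the algorithm and its analysis, Sect. 4 the examples, and Sect. 5 our conclusions.

## 2 Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, $d(x,K)$ for the distance to it, $B(x,r)$ for a closed ball, and $t_+=\max\{t,0\}$.

**Definition 1** A *cut* for $K$ at $x\notin K$ is a pair $(a,v)\in(0,\infty)\times H$ such that
$$a+\langle v,z-x\rangle\le0\qquad(z\in K).\tag{3}$$
It is a *unit* cut if $\|v\|=1$, and it is *$\kappa$-deep* if $\kappa a\ge\|v\|\,d(x,K)$.

Every cut satisfies $a\le\|v\|d(x,K)$, so $v\ne0$ and $\kappa\ge1$. A positive multiple of a cut is a cut of the same depth. We use two kinds of cuts.

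(a) Let $K=T^{-1}(Q)$, and let $Q^x\supset Q$ be a closed convex set that does not contain $Tx$. Then
$$a=d(Tx,Q^x),\qquad v=T^*(Tx-P_{Q^x}Tx)/a$$
is a cut. Suppose that $Q=\{q\le0\}$, where $q$ is differentiable and $\omega$-strongly convex with $\omega\ge0$, and put $\eta=\nabla q(Tx)$. The *relaxed set*
$$Q^x=\Big\{y:\ q(Tx)+\langle\eta,y-Tx\rangle+\frac\omega2\|y-Tx\|^2\le0\Big\}$$
is a ball, or a half-space if $\omega=0$. It gives
$$a=\frac{2q(Tx)}{\|\eta\|+\sqrt{\|\eta\|^2-2\omega q(Tx)}},\qquad v=\frac{T^*\eta}{\|\eta\|}.\tag{4}$$

(b) Let $K=\operatorname{Fix}(S)$, where $S$ is $k$-demicontractive. Expanding the square in the definition shows that
$$a=\frac{1-k}2\|x-Sx\|,\qquad v=\frac{x-Sx}{\|x-Sx\|}$$
is a unit cut. These cuts are uniformly deep on any set where $d(x,\operatorname{Fix}(S))$ is at most a constant times $\|x-Sx\|$.

**Definition 2** The set $K$ is *$r$-smooth at* $x\notin K$ if $B(P_Kx-r\nu,r)\subset K$, where $\nu=(x-P_Kx)/d(x,K)$. It is *$R$-strongly convex* if
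$$B\Big(\frac{y+z}2,\frac{\|y-z\|^2}{8R}\Big)\subset K\qquad(y,z\in K).$$

The first lemma is standard (compare [11, 19]). It concerns a single constraint.

**Lemma 1** *Let $q$ be convex with Lipschitz gradient, let $h=q\circ T$ and $K=\{h\le0\}$, and suppose that $h(z_0)<0$ for some $z_0$. For each bounded set $E$ there are $r,\kappa>0$ such that, at every $x\in E\setminus K$, the set $K$ is $r$-smooth and the cuts in (a) given by $Q$ or by a relaxed set are $\kappa$-deep. If $T=I$ and $q$ is $\omega$-strongly convex with $\omega>0$, then $K$ is $R$-strongly convex for some $R$.*

*Proof* Let $p=P_Kx$. Then $h(p)=0$ and $x-p$ is a positive multiple of $\nabla h(p)$. Since $-h(z_0)\le\|\nabla h(p)\|\|p-z_0\|$, there is $\gamma>0$ with $\|\nabla h(p)\|\ge\gamma$ for all $x\in E\setminus K$. If $\nabla h$ is $L$-Lipschitz, then
$$h(p+w)\le\langle\nabla h(p),w\rangle+\frac L2\|w\|^2,$$
so we may take $r=\gamma/L$.

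The set $Q$ and its ball relaxation both lie in the relaxed half-space. Hence $a\ge h(x)/\|\nabla q(Tx)\|$. Together with $h(x)\ge\gamma d(x,K)$ and $\|v\|\le\|T\|$, this gives $\kappa$.

In the last assertion $K$ is bounded, $q$ is Lipschitz on bounded sets, and $q((y+z)/2)\le-\omega\|y-z\|^2/8$ for $y,z\in K$. Any sufficiently large $R$ therefore works. □

Every cut of a smooth set also bounds the distance function from above.

**Lemma 2** *If $K$ is $r$-smooth at $x$ and $(a,v)$ is a unit cut at $x$, then*
$$d(x+w,K)\le\Big(2d(x,K)+\langle v,w\rangle+\frac{\|w\|^2}r\Big)_+\qquad(w\in H).$$

*Proof* Put $d=d(x,K)$ and $o=x-(d+r)\nu$, so that $B(o,r)\subset K$. Concavity of the square root gives
$$\|x+w-o\|-r\le d+\langle\nu,w\rangle+\frac{\|w\|^2}{2r}.$$
Taking $z=o+rv$ in (3) yields $\langle v,\nu\rangle\ge r/(d+r)$, whence $\|v-\nu\|^2\le2d/r$. Thus $\langle\nu-v,w\rangle\le d+\|w\|^2/(2r)$, and the result follows. □

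**Lemma 3** *Let $K_1,K_2$ be closed convex sets with a common point, and let $K_1$ be $R$-strongly convex. Then $D=d(x,K_1\cap K_2)$ and $e=\max_id(x,K_i)$ satisfy $D\le e+\sqrt{8Re}$.*

*Proof* Let $p=P_{K_1\cap K_2}x$ and $y_i=P_{K_i}x$. If $\|p-y_1\|^2<8Re$, use the triangle inequality. Otherwise the point $(p+y_2)/2\in K_2$, being within distance $e$ of $(p+y_1)/2$, also lies in $K_1$. Then $D\le(D+e)/2$, so $D\le e$. □

## 3 Main results

Let $K_1,\dots,K_m\subset H$ be closed convex sets with intersection $\Omega\neq\emptyset$.

---

**Algorithm 1** The Fermat–Torricelli iteration

**Step 0.** Choose $\rho\in(0,2)$ and $x_0\in H$, and set $n=0$.

**Step 1.** Let $J_n=\{i:x_n\notin K_i\}$. If $J_n=\emptyset$, stop and keep the sequence constant.

**Step 2.** For each $i\in J_n$ take a cut $(a_i^n,v_i^n)$ for $K_i$ at $x_n$. Put $f_n=\sum_{i\in J_n}a_i^n$ and $g_n=\sum_{i\in J_n}v_i^n$.

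**Step 3.** Set
$$x_{n+1}=x_n-\rho\frac{f_n}{\|g_n\|^2}g_n,$$
increase $n$ by one, and go to Step 1.

---

The weights are absorbed into the cuts. Multiplying the cuts in (a) by $\beta_i$ gives (2) with $\tau=0$, and unit cuts correspond to $\beta_i=1/\|T_i^*d_i\|$. We write
$$s_n=\frac{f_n}{\|g_n\|},\qquad D_n=d(x_n,\Omega),\qquad e_n=\max_id(x_n,K_i)\le D_n .$$

**Proposition 1** *If $J_n\ne\emptyset$, then $g_n\ne0$, $s_n\le D_n$, and*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\rho(2-\rho)s_n^2\qquad\Big(z\in\bigcap_{i\in J_n}K_i\Big).\tag{5}$$
*If moreover $\rho<1$, then $J_n\cap J_{n+1}\ne\emptyset$.*

*Proof* The pair $(f_n,g_n)$ is a cut for $\bigcap_{i\in J_n}K_i$. This gives the first two claims, and (5) follows by expanding the square. For $\rho<1$ we have $f_n+\langle g_n,x_{n+1}-x_n\rangle=(1-\rho)f_n>0$, so $x_{n+1}$ lies outside that intersection. □

We first treat two constraints, under the following assumptions.

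**(C1)** $m=2$, and $K_i$ is $r$-smooth at $x_n$ whenever $i\in J_n$.

**(C2)** All cuts are unit and $\kappa$-deep, and $0<\rho<1$.

The iterates lie in $B(P_\Omega x_0,D_0)$, so Lemma 1 supplies $r$ and $\kappa$ for smooth level sets. Nothing is assumed about how the two sets meet.

**Lemma 4** *Assume (C1) and (C2). If $e_n>0$, then*
$$n\le1+\frac{\kappa^4}{\rho^2}(514\Lambda+130X),\qquad\text{where}\quad\Lambda=\ln\frac{D_0}{e_n},\quad X=\sum_{j<n}\frac{\rho s_j^2}{re_j}.$$

*Proof* Call an index $j$ *double* if $J_j=\{1,2\}$, and *single* otherwise. Since $2-\rho\geq1$, (5) gives, for $j<n$,
$$\rho s_j^2\le D_j^2-D_{j+1}^2,\qquad\frac{\rho s_j^2}{D_j^2}\le2\ln\frac{D_j}{D_{j+1}}.\tag{6}$$

Let $j<n$ be double. Because both cuts are unit cuts,
$$\langle v_1^j,g_j\rangle=\langle v_2^j,g_j\rangle=\tfrac12\|g_j\|^2 .\tag{7}$$
Hence $w=-8\kappa f_jg_j/\|g_j\|^2$ satisfies $\langle v_i^j,w\rangle=-4\kappa f_j\le-4e_j$ for both $i$. By Lemma 2,
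$$d(x_j+w,K_i)\le\big(-2e_j+64\kappa^2s_j^2/r\big)_+ .$$
So either $32\kappa^2s_j^2>re_j$, or else $x_j+w\in\Omega$ and $D_j\le8\kappa s_j$. In both cases
$$1\le32\kappa^2\frac{s_j^2}{re_j}+64\kappa^2\frac{s_j^2}{D_j^2}.$$
Summing and using (6), we see that the number $n_d$ of double indices below $n$ satisfies
$$n_d\le\frac{32\kappa^2}\rho(X+4\Lambda).\tag{8}$$
Lemma 2 with $w=x_{j+1}-x_j$, together with (7), also gives $e_{j+1}\le2e_j+\rho^2s_j^2/r$. Thus
$$\ln\frac{e_{j+1}}{e_j}\le1+\frac{\rho s_j^2}{re_j}\qquad(j\text{ double}).\tag{9}$$

Now let $J_j=\{i\}$. Then $e_j/\kappa\le s_j\le e_j$, and (5) gives
$$d(x_{j+1},K_i)^2\le(1-\rho/\kappa^2)e_j^2.$$
The other set contains $x_j$, so its distance from $x_{j+1}$ is at most $\rho e_j$. Hence $e_{j+1}\le e_j$. Moreover $i\in J_{j+1}$ by Proposition 1. Therefore either $j+1$ is double, which happens for at most $n_d+1$ indices $j<n$, or $J_{j+1}=\{i\}$ and
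$$\ln\frac{e_{j+1}}{e_j}\le-\frac\rho{2\kappa^2}.$$
Let $n_s$ count the indices of this last kind. Adding the logarithmic increments and using (9), we obtain
$$-\Lambda\le\ln\frac{e_n}{e_0}\le n_d+X-\frac{\rho\, n_s}{2\kappa^2}.$$
Consequently
$$n\le1+2n_d+n_s\le1+\frac{2\kappa^2}\rho(\Lambda+X+2n_d),$$
and (8) completes the proof. □

**Theorem 5** *Assume (C1) and (C2).*

*(i) If $e_j>\varepsilon>0$ for $j=0,\dots,n$, then*
$$n\le1+\frac{514\kappa^4}{\rho^2}\Big(\ln\frac{D_0}\varepsilon+\frac{D_0^2}{r\varepsilon}\Big).$$

*(ii) If $K_1$ is $R$-strongly convex, then $\{x_n\}$ converges strongly to some $x^*\in\Omega$, and*
$$\|x_n-x^*\|\le8(R+D_0)\exp\Big(-\frac{n-1}{2\Theta}\Big),\qquad\Theta=\frac{4160\kappa^4}{\rho^2}\Big(1+\frac{R+D_0}r\Big).$$

*Proof* (i) By (6), $X\le D_0^2/(r\varepsilon)$. Apply Lemma 4.

(ii) Lemma 3 gives $D_j^2\le2e_j^2+16Re_j\le16(R+D_0)e_j$. If $e_n>0$, then (6) yields $X\le32\Lambda(R+D_0)/r$, so $n-1\le\Theta\Lambda$ by Lemma 4. Thus $e_n\le D_0\exp(-(n-1)/\Theta)$ for all $n$, and
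$$D_n\le4(R+D_0)\exp\Big(-\frac{n-1}{2\Theta}\Big).$$
Finally, (5) with $z=P_\Omega x_n$ gives $\|x_l-x_n\|\le2D_n$ for all $l\ge n$. Hence the sequence is Cauchy, its limit lies in $\Omega$, and the stated bound holds. □

For two half-spaces we may let $r\to\infty$ in (i). The bound is then logarithmic in $D_0/\varepsilon$, however small the angle between them.

We now return to problem (1) with any $m\ge2$. Let $Q_i=\{q_i\le0\}$ and $h_i=q_i\circ T_i$. The analysis is local at a solution $x^*$, so we omit constraints that hold strictly there.

**(C3)** Each $q_i$ is differentiable, $\omega_i$-strongly convex with $\omega_i\ge0$, and of class $C^3$ near $T_ix^*$. The cut $(a_i(x),v_i(x))$ is the relaxed cut (4) multiplied by a weight $\beta_i(x)>0$. The weights are of class $C^2$ near $x^*$; they may be constant.

**(C4)** The point $x^*$ is a *simple contact point*, that is:

- (i) $h_i(x^*)=0$ for all $i$, and $\dim H\ge m$;
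- (ii) up to scaling, the vectors $\nabla h_i(x^*)$ satisfy exactly one nontrivial linear relation $\sum_i\lambda_i\nabla h_i(x^*)=0$, and all $\lambda_i>0$;
- (iii) $\max_ih_i(x)\ge c\|x-x^*\|^2$ near $x^*$, for some $c>0$.

If one $h_i$ is strongly convex, as is the function defining $C$ in [10], then (iii) follows from (i) and (ii) by considering $\sum_i\lambda_ih_i$. Condition (iii) implies $\Omega=\{x^*\}$.

Translate so that $x^*=0$. Formula (4) defines $a_i$ and $v_i$ as $C^2$ functions on a whole neighbourhood of $0$. There $a_i(x)>0$ exactly when $x\notin K_i$, and
$$\nabla a_i(0)=v_i(0)=:\nu_i .$$
We call the weights *balanced* if
$$\nu_1+\dots+\nu_m=0 .$$
This is the equilibrium condition of the classical Fermat–Torricelli problem. For two constraints and unit cuts it holds automatically.

Let $N=\operatorname{span}\{\nu_i\}$, let $\Pi$ be the orthogonal projection onto $N$, and put
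$$V=N^\perp\ne\{0\},\qquad M=\sum_iDv_i(0),\qquad\Gamma=\{x\ne0:\|\Pi x\|\le\|x-\Pi x\|\}.$$
In what follows, $\lesssim$, $\asymp$ and $O(\cdot)$ involve constants that depend only on the problem and the fixed parameters. All points lie in $B(0,\delta)$ with $\delta$ sufficiently small. By (5), the iterates stay in this ball.

Taylor's formula gives
$$a_i(x')-a_i(x)=\langle\nu_i,x'-x\rangle+O\big((\|x\|+\|x'\|)\|x'-x\|\big),\qquad v_i(x)=\nu_i+O(\|x\|).\tag{10}$$
We also have
$$f(x):=\sum_ia_i(x)_+\asymp\|\Pi x\|+\|x\|^2 .\tag{11}$$
The upper bound follows from (10). For the lower bound, (C4)(iii) gives $f(x)\gtrsim\|x\|^2$. By (C4)(ii) and compactness, $\max_i\langle\nu_i,p\rangle\gtrsim\|p\|$ for $p\in N$, so $\|\Pi x\|\lesssim f(x)+\|x\|^2$.

Call an index $n$ *full* if $J_n=\{1,\dots,m\}$, and *partial* otherwise. Write $z_n=x_n-\Pi x_n$.

**Lemma 6** *Assume (C3) and (C4), with balanced weights and $0<\rho<2/m$. There are $\theta<1$ and $\delta>0$ such that the following hold whenever $0<\|x_0\|\le\delta$.*

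*(i) If the indices $j,\dots,l$ are all partial, then*
$$f_l\lesssim\theta^{\,l-j}f_j,\qquad f_{l+1}\ge\Big(\frac{1-\rho}2\Big)^{l+1-j}f_j,\qquad\|z_{l+1}-z_j\|\lesssim\|x_j\|^2 .$$

*(ii) If $n$ is full, then $f_n\asymp\|x_n\|^2$, $\|\Pi x_n\|\lesssim\|x_n\|^2$, and*
$$(1-\rho)\|x_n\|\le\|x_{n+1}\|\le\theta\|x_n\|,\qquad\Pi x_{n+1}=-t_n\Pi Mz_n+O(\|x_n\|^2),$$
*where $t_n\asymp1$.*

*Proof* Since $\rho<1$, Proposition 1 shows that the algorithm never stops. Put $\bar a=\frac1m\sum_ia_i$. By balance and (C4)(ii), the map $p\mapsto(\langle\nu_i,p\rangle)_i$ is an isomorphism from $N$ onto the vectors of $\mathbb R^m$ with zero sum. We can therefore define $y(x)\in N$ by
$$\langle\nu_i,y(x)\rangle=a_i(x)-\bar a(x)\qquad(i=1,\dots,m).$$
By (10), $\bar a(x)=O(\|x\|^2)$ and
$$y(x')-y(x)=\Pi(x'-x)+O\big((\|x\|+\|x'\|)\|x'-x\|\big).\tag{12}$$
Since $y(0)=0$, (11) gives $\|y(x)\|\lesssim f(x)$. Let $y_n=y(x_n)$.

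(i) Let $n$ be partial and put $\nu=\sum_{i\in J_n}\nu_i$. By (C4)(ii), $\nu\ne0$. Since $\bar a(x_n)\le f_n/m$ and $|J_n|\le m-1$,
$$\langle\nu,y_n\rangle=f_n-|J_n|\,\bar a(x_n)\ge\frac{f_n}m.\tag{13}$$
In particular $\|y_n\|\asymp f_n$. By (10),
$$x_{n+1}-x_n=-\rho f_n\frac\nu{\|\nu\|^2}+O(\|x_n\|f_n).\tag{14}$$
Combining (12)–(14), we get
$$\|y_{n+1}\|^2\le\|y_n\|^2-\rho\Big(\frac2m-\rho\Big)\frac{f_n^2}{\|\nu\|^2}+O(\delta f_n^2)\le\theta^2\|y_n\|^2$$
for some $\theta<1$ and all small $\delta$. This proves the first estimate. The second follows from
$$f_{n+1}\ge\sum_{i\in J_n}a_i(x_{n+1})=(1-\rho+O(\delta))f_n .$$
Since $\nu\in N$, (14) gives $\|z_{n+1}-z_n\|\lesssim\|x_n\|f_n$. Summing, and using the first estimate and $f_j\lesssim\|x_j\|$, we obtain the third.

(ii) Here $f_n=m\bar a(x_n)=O(\|x_n\|^2)$, so (11) gives the first two claims. By balance,
$$g_n=Mx_n+O(\|x_n\|^2)=Mz_n+O(\|x_n\|^2).$$
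Thus $\|g_n\|\lesssim\|x_n\|$ and $s_n\gtrsim\|x_n\|$, while $s_n\le\|x_n\|$ by Proposition 1. The bounds on $\|x_{n+1}\|$ follow from the triangle inequality and (5), after increasing $\theta$ if necessary. Also $\|g_n\|=f_n/s_n\asymp\|x_n\|$. Hence $t_n=\rho f_n/\|g_n\|^2\asymp1$, and the last formula follows. □

**Theorem 7** *Assume (C3) and (C4), with balanced weights and $0<\rho<2/m$. There are $\delta,c,c'>0$ such that the following hold whenever $\|x_0\|\le\delta$.*

*(i) $\|x_n\|\le e^{-c\sqrt n}$ for all $n$.*

*(ii) If $MV\subset V$, then $\|x_n\|\le e^{-cn}$ for all $n$.*

*(iii) If $\Pi M$ is bounded below on $V$ and $x_0\in\Gamma$, then $\|x_n\|\ge\|x_0\|e^{-c'(1+\sqrt n)}$ for all $n$.*

*Proof* We may assume $x_0\ne0$ and $\delta\le1/e$. Put $\ell_n=\ln(1/\|x_n\|)\ge1$; this sequence is nondecreasing. By Lemma 6(ii), there are $O(\ell_n)$ full indices below $n$. They divide the other indices below $n$ into $O(\ell_n)$ runs of consecutive partial indices. By Lemma 6(i) and (11), a run $j,\dots,l$ satisfies
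$$\|x_l\|^2\lesssim\theta^{\,l-j}f_j .\tag{15}$$

(i) Since $f_j\lesssim1$, each run has length $O(\ell_n)$. Hence $n\lesssim\ell_n^2$.

(ii) If a run starts at $j\ge1$, then $j-1$ is full. Since $\Pi Mz_{j-1}=0$, Lemma 6(ii) and (11) give $f_j\lesssim\|x_j\|^2$. By (15), the run has length $O(1+\ell_l-\ell_j)$. These lengths add up to $O(\ell_n)$. A run starting at $0$ also has length $O(\ell_n)$. Hence $n\lesssim\ell_n$.

(iii) Let $j$ be full. Then
$$\|z_{j+1}\|\ge\|z_j\|-\rho s_j\ge(1-\rho-O(\delta))\|x_j\|.$$
By the third estimate of Lemma 6(i), $\|x_n\|\gtrsim\|x_j\|$ throughout the following run and at the first index after it. By (15), this run is finite. So there is a next full index $j'$, and $\ell_{j'}\le\ell_j+O(1)$. Since $x_0\in\Gamma$, the same argument shows that there is a first full index $j_1$, with $\ell_{j_1}\le\ell_0+O(1)$.

The assumption on $\Pi M$, Lemma 6(ii) and (11) give $f_{j+1}\gtrsim\|x_j\|$, whereas $f_{j'}\lesssim\|x_j\|^2$. The second estimate of Lemma 6(i) therefore forces $j'-j\gtrsim\ell_j$ when $\delta$ is small.

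Let $j_1<j_2<\cdots$ be the full indices. We have shown that
$$p\lesssim\ell_{j_p}\le\ell_0+O(p),\qquad j_{p+1}-j_p\gtrsim p .$$
Thus the first $p$ with $j_p\ge n$ is $O(1+\sqrt n)$, and $\ell_n\le\ell_0+O(1+\sqrt n)$. □

When $\dim H=m$, the space $V$ is a line, so exactly one of the conditions on $M$ in (ii) and (iii) holds. If the active constraints are known, condition (ii) can be enforced in any dimension by solving a small linear system at each step.

**Corollary 8** *Let the functions $q_i$ be as in (C3), assume (C4), and let $0<\rho<2/m$. Put $w_i(x)=\nabla h_i(x)/\|\nabla q_i(T_ix)\|$, and let $\beta(x)$ minimize $\|\sum_i\beta_iw_i(x)\|$ subject to $\sum_i\beta_i=1$. With these weights, Algorithm 1 converges R-linearly from every point sufficiently close to $x^*$.*

*Proof* By (C4)(ii), the vectors $w_i(0)$ are affinely independent, and $0$ is a convex combination of them with positive coefficients. Hence $\beta$ is uniquely defined, positive and $C^2$ near $0$, and it is balanced. The vector $G(x)=\sum_i\beta_i(x)w_i(x)=O(\|x\|)$ is orthogonal to all differences $w_i(x)-w_j(x)$. At $x=0$ these differences span $N$. Thus $\Pi G(x)=O(\|x\|^2)$, so $\Pi M=0$ and Theorem 7(ii) applies. □

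We next show that long steps are necessary for these rates.

**Lemma 9** *Assume (C3) and (C4), and fix $\rho\in(0,2)$ and $A\ge1$. Suppose that $x_{n+1}=x_n-\sum_{i\in J_n}\mu_i^nv_i(x_n)$ with $\mu_i^n\ge0$, and that, with $f_n=f(x_n)$,*
$$\|x_{n+1}-x_n\|^2\le\rho\sum_{i\in J_n}\mu_i^na_i(x_n),\qquad\sum_{i\in J_n}\mu_i^n\le Af_n,\qquad\sum_{i\in J_n}\mu_i^na_i(x_n)\ge\frac{f_n^2}A\tag{16}$$
*for all $n$. If $x_0\in\Gamma$ is sufficiently small, then $\|x_n\|\asymp n^{-1/2}$ as $n\to\infty$.*

*Proof* By (3), (16) and (11), there is $c>0$ with
$$\|x_{n+1}\|^2\le\|x_n\|^2-(2-\rho)f_n^2/A\le\|x_n\|^2-c\|x_n\|^4 .$$
This gives the upper bound.

Put $p_n=\Pi x_n$. By (10), $\langle v_i(x_n),p_n\rangle=a_i(x_n)+O(\|x_n\|^2)$. Hence
$$\|p_{n+1}\|^2\le\|p_n\|^2-(2-\rho)f_n^2/A+O(f_n\|x_n\|^2).$$
Young's inequality and (11) now give the first of the following estimates, for some $\theta<1$. The second follows from (10) and $\nu_i\in N$:
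$$\|p_{n+1}\|\le\theta\|p_n\|+O(\|x_n\|^2),\qquad\|z_{n+1}-z_n\|\lesssim f_n\|x_n\| .\tag{17}$$

If $x_n\in\Gamma$, then $\|x_n\|\asymp\|z_n\|$ and $\|z_{n+1}\|=(1+O(\delta))\|z_n\|$. Thus $x_{n+1}\in\Gamma$ for small $\delta$. The ratios $\xi_n=\|p_n\|/\|z_n\|^2$ satisfy
$$\xi_{n+1}\le(\theta+O(\delta))\xi_n+O(1),$$
so $\xi_n=O(1)$ for large $n$. Then $f_n\lesssim\|z_n\|^2$, and (17) gives $\|z_{n+1}\|^{-2}\le\|z_n\|^{-2}+O(1)$. This proves the lower bound. □

**Theorem 10** *Assume (C3) and (C4), and let $\rho\in(0,2)$. Suppose that the weights are not balanced, or that the denominator in Step 3 is replaced by $\max\{\tau,\|g_n\|\}^2$ with $\tau>0$. Then $\|x_n\|\asymp n^{-1/2}$ as $n\to\infty$, for every sufficiently small $x_0\in\Gamma$.*

*Proof* The safeguard only reduces the relaxation parameter, so in both cases the iterates stay in $B(0,\delta)$. If the weights are not balanced, then $\sum_{i\in J}\nu_i\ne0$ for every nonempty $J$. In both cases the denominator is therefore bounded above and away from zero. Hence $\mu_i^n\asymp f_n$ for $i\in J_n$, and (16) holds. Apply Lemma 9. □

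**Remark 1** Suppose that the weights are constant and that the gradients $\nabla q_i$ are bounded on bounded sets. Then $g_n$ is bounded, so (5) gives $f_n\to0$, and hence $\max_ih_i(x_n)\to0$. By convexity and (C4)(iii), $x_n\to x^*$. Thus Theorem 7(i) and (ii) apply to the tail of every orbit.

## 4 Examples

The following examples, which we treat analytically, show that the restrictions above are needed. The sets $Q_i$ are unit balls, described by $q_i(y)=\|y-o_i\|^2-1$ with $\omega_i=2$. The relaxed sets are then the balls themselves. All weights $\beta_i$ equal one.

**Example 1 (the bound $2/m$ is sharp)** Let $H=\mathbb R^m$. Let $\nu_1,\dots,\nu_m$ be unit vectors spanning a hyperplane $N$, with $\langle\nu_i,\nu_j\rangle=-1/(m-1)$ for $i\ne j$. Take $T_i=I$ and $K_i=B(-\nu_i,1)$, so that $a_i(x)=\|x+\nu_i\|-1$.

The origin is a simple contact point, the weights are balanced, and $M=mI$ on $V$. So every orbit converges R-linearly when $\rho<2/m$. We claim that

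*for $2/m<\rho<2/(m-1)$ there are arbitrarily small starting points with $\|x_n\|\asymp n^{-1/2}$.*

Put $\sigma=\sum_ia_i$, and put $b=(a_1,\dots,a_m)/\sigma$ where $\sigma>0$. Consider a step $x\mapsto x'$ for which $b(x)$ is bounded, $\|x'\|\le\|x\|$ and $\|x'-x\|\lesssim\sigma(x)$. By (10),
$$\sigma(x')=(1+O(\|x\|))\sigma(x),\qquad b_i(x')=b_i(x)+\frac{\langle\nu_i,x'-x\rangle}{\sigma(x)}+O(\|x\|).\tag{18}$$
Suppose that $b_j<0$ and that all other coordinates of $b$ are positive. Then $g_n=-\nu_j+O(\|x\|)$ and $f_n=\sigma(1-b_j)$. Hence $b(x')=F_j(b(x))+O(\|x\|)$, where
$$F_j(b)_i=b_i+\rho(1-b_j)\langle\nu_i,\nu_j\rangle .$$
Define
$$b_i^*=\frac{2-m\rho+2\rho(i-1)}{m(2-\rho)}\qquad(i=1,\dots,m).$$
These numbers add up to one, the first is negative, and the others are positive. Direct substitution gives $F_1(b^*)=(b_m^*,b_1^*,\dots,b_{m-1}^*)$. By symmetry, $F_m\circ\dots\circ F_1$ fixes $b^*$.

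Identify the vectors of zero sum with $N$ as in Lemma 6, and use the norm of $N$. The linear part of $F_j$ is then $p\mapsto p-\rho\langle\nu_j,p\rangle\nu_j$. It fixes $p$ if $\langle\nu_j,p\rangle=0$ and strictly shortens $p$ otherwise. Since the $\nu_j$ span $N$, the composition is a strict contraction.

Choose $\varepsilon>0$ so that the coordinate signs are constant within distance $2\varepsilon$ of each cyclic shift of $b^*$. For small $\delta$, if $b(x_0)$ is within $\varepsilon$ of $b^*$, then the next $m$ iterates follow these sign patterns and $b(x_m)$ is again within $\varepsilon$ of $b^*$. So no index is full, and (16) holds.

It remains to find such an $x_0$ in $\Gamma$. If $u\in V$ is a unit vector and $p\in N$, then
$$b_i(su+s^2p)\to\frac{1+2\langle\nu_i,p\rangle}m\qquad(s\downarrow0),\tag{19}$$
uniformly for bounded $p$, and $su+s^2p\in\Gamma$ for small $s$. Choose $p$ so that the limit is $b^*$. Lemma 9 proves the claim.

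For $m=2$ and $\rho=1$, an orbit starting in $K_1\cap\Gamma$ consists of alternating projections, so again no index is full. Thus Theorem 5(ii) fails for every $\rho\in[1,2)$.

**Example 2 (least squares is slower)** Take the two discs of Example 1. For $\alpha>1$, consider the step
$$x'=x-\rho\,\frac{\sum_i(a_i)_+^\alpha}{\big\|\sum_i(a_i)_+^{\alpha-1}v_i\big\|^2}\sum_i(a_i)_+^{\alpha-1}v_i .$$
For $\alpha=2$ this is the extrapolated least squares step. It is a step of Algorithm 1 with rescaled cuts, so $\|x'\|\le\|x\|$. We claim that

*for every $\alpha>1$ and every $\rho\in(0,2)$ there are arbitrarily small starting points with $\|x_n\|\asymp n^{-1/2}$.*

For $\rho\ge1$, the slow orbits of Example 1 violate one constraint at a time, so they are also orbits of this iteration. Let $\rho<1$ and put $\zeta=b_1-b_2$. When $\zeta(x)$ lies in a compact subset of $\mathbb R\setminus\{0\}$, (18) gives $\zeta(x')=F(\zeta(x))+O(\|x\|)$, where
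$$F(\zeta)=\zeta-\rho\,\frac{(1+\zeta)_+^\alpha+(1-\zeta)_+^\alpha}{(1+\zeta)_+^{\alpha-1}-(1-\zeta)_+^{\alpha-1}}.$$
The function $F$ is odd, tends to $-\infty$ as $\zeta\downarrow0$, and equals $(1-\rho)\zeta-\rho$ for $\zeta\ge1$. Choose $0<\zeta_1<\zeta_2$ with $F(\zeta_2)\ge1$ and $F(\zeta_1)\le-\zeta_2-1$. Set
$$Z_\pm=\{x:\ \|x\|\le\delta,\ \sigma(x)>0,\ \zeta_1\le\pm\zeta(x)\le\zeta_2\}.$$

Say that a path in $Z_\pm$ *crosses* it if $|\zeta|$ takes both values $\zeta_1$ and $\zeta_2$ on the path. For small $\delta$, the step is continuous on $Z_\pm$ and keeps $\sigma$ positive. On the image of a path crossing $Z_+$, the function $\zeta$ takes a positive value and a value below $-\zeta_2$. The image therefore has a subpath crossing $Z_-$. The same holds with the signs exchanged.

By (19), there are arbitrarily small paths in $\Gamma$ that cross $Z_+$. Passing repeatedly to subpaths gives nested compact parameter intervals. A common point of these intervals yields an orbit that stays in $Z_+\cup Z_-$. There $f\asymp\sigma$ and $\|\sum_i(a_i)_+^{\alpha-1}v_i\|\asymp\sigma^{\alpha-1}$, so (16) holds. Lemma 9 proves the claim.

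**Example 3 (the order $e^{-c\sqrt n}$ occurs)** In $\mathbb R^2$, let $Q_1,Q_2$ be the unit discs centred at $(0,\pm1)$. Let $T_1=T_2=T$, where $T(s,t)=(s+t,t)$. The weights are balanced, $V=\mathbb R\times\{0\}$, and $M(1,0)=(2,2)\notin V$. By Theorem 7(i) and (iii), for $\rho<1$ and every small $x_0\in\Gamma$,
$$\ln(1/\|x_n\|)\asymp\sqrt n\qquad(n\to\infty).$$
On the same problem, rescaling the cuts to unit cuts gives linear convergence by Theorem 5. Adding a safeguard gives the order $n^{-1/2}$ by Theorem 10.

## 5 Conclusion

Avoiding least squares can bring an exponential gain at smooth tangent constraints. Under-relaxed steps lead the iterate into the thin region where all the touching constraints are violated. There the balanced normals nearly cancel, and the self-adaptive step becomes comparable to the distance from the solution.

At a simple contact point, the gain requires balanced weights and no safeguard, and the restriction $\rho<2/m$ cannot be replaced by a larger bound. For two smooth constraints, unit cuts provide the balance automatically and the estimates are global. We have not analysed the effect of inertial or viscosity terms, nor the borderline value $\rho=2/m$ for $m\ge3$.
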